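# On the Tradeoff Between Rate and Field Size for Linear Network Coding in Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract: A linear network code can serve $D$ receivers at the min-cut rate $R$ over any field with at least $D$ elements. This paper studies how much of this field size is saved by transmitting $\delta$ symbols below capacity, for scalar linear codes on acyclic networks with unit-capacity edges. We show that a field of size $O(R^3D^{1/(\delta+1)}\log D)$ suffices on every such network, whatever its size or depth. For fields $\mathbb F_{2^u}$ and $R\ge\log_2D+\delta+1$, this is optimal up to a factor $O(R^4)$. We also show that the saving has a floor: to guarantee even a fixed positive fraction of capacity, the field size must be polynomial in $\min\{R,D\}$. Consequently, whenever the rate is at least $2$ and at least a fixed fraction of $R$, the worst-case symbol length is $\Theta\big(\frac{\log D}{\delta+1}+\log\min\{R,D\}\big)$ bits.**

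## I. INTRODUCTION

Linear network coding attains the min-cut capacity $R$ of a multicast network when the field is large enough [1]–[3]. For $D$ receivers, every field of size $q\ge D$ is sufficient [4], while some networks need $q=\Omega(\sqrt D)$ [5][6]. The latter order is also sufficient at rate $2$ [7]. Since the field determines the cost of every coding operation, it is natural to ask whether some rate can be exchanged for a smaller field.

Chen and Kishore [8] proposed this exchange for randomized network coding (RNC) [9]: when the field is fixed, the source lowers its rate to $Q=R-\delta$ in order to reduce outage. Balli, Yan and Zhang [10] bounded the outage probability of a receiver under RNC by $O\big((|\mathcal I|/q)^{\delta+1}\big)$ for fixed $\delta$, where $\mathcal I$ is the set of intermediate nodes. This yields a feasible code over a field of size $O(|\mathcal I|D^{1/(\delta+1)})$. However, RNC cannot avoid a dependence on network size [11], and pruning the network to the $O(R^3D^2)$ encoding nodes of [12] does not bring the bound below $D$. Average throughput and alphabet size are related in [13]. To our knowledge, the literature leaves open how far a lower rate reduces the field size needed on an *arbitrary* network.

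In this paper, we first show that the dependence on network size can be removed. With $K=O(R^3\log D)$ and $q\ge2K$, every network has a code of rate $R-\delta$ that leaves at most a fraction $2(K/q)^{\delta+1}$ of the receivers in outage. Up to the factor $K$, giving up one symbol therefore replaces the field size $D$ by $\sqrt D$, and giving up $\delta$ symbols replaces it by $D^{1/(\delta+1)}$. The coefficients are fixed one at a time, as in [14], but in order from the receivers back to the source. The main step bounds the number of coefficients on which receivers disagree. It uses a dimension count in a tensor space, an idea of Lovász [15] that Kratsch and Wahlström [16] applied to cuts in graphs.

Next, we show where this exchange ends. The exponent $1/(\delta+1)$ cannot be improved over the fields $\mathbb F_{2^u}$ used in [8]. In addition, a power of $R$ is unavoidable in $K$. For every $\epsilon>0$ there are networks, with $R$ and $D$ polynomial in $q$, on which no scalar linear code over $\mathbb F_q$ achieves rate $\epsilon R$. Together, these bounds determine the worst-case symbol length up to constant factors, at all rates of at least $\max\{2,\epsilon R\}$.

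Section II gives the model and the code construction, and Section III bounds its outage. Section IV presents the lower bounds and the resulting tradeoff. Section V concludes the paper.

## II. System Descriptions

### A. Linear Codes and Outage

A network is a finite directed acyclic multigraph with unit-capacity edges, a source $\alpha$ and a set $\mathcal H$ of receivers. It is an *$(R,D)$-network* if $|\mathcal H|\le D$ and there are $R$ edge-disjoint paths from $\alpha$ to each receiver.

In a *linear code of rate $Q$* over $\mathbb F_q$, the source holds $Q$ symbols and each edge carries one linear combination of the symbols available at its tail. Thus "linear" always means scalar linear. The global encoding vectors of the edges entering a receiver $\beta$ are the rows of its decoding matrix $\mathbf G_\beta$. The receiver is *in outage* if $\operatorname{rank}\mathbf G_\beta<Q$, and the code is *feasible* if no receiver is in outage.

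We use a version of the algebraic description in [3]. Regard the local coefficients of a rate-$R$ code as indeterminates $z_1,\dots,z_n$, sorted by a topological order of the edges that they feed. Let $x_i$ be the symbol that $z_i$ multiplies, and let $y_i=z_ix_i$. Each edge carries the sum of the $y_i$ that feed it. For the source vector $\mathbf s$, we then have

$$\mathbf x=\mathbf B\mathbf s+\mathbf N\mathbf y,\qquad \mathbf y=\mathbf Z\mathbf x,$$

where $\mathbf Z=\operatorname{diag}(z_1,\dots,z_n)$, the matrices $\mathbf B$ and $\mathbf N$ are constant, and $\mathbf N$ is strictly lower triangular. For each receiver, fix $R$ edge-disjoint paths, and write the symbols on their last edges as $\mathbf C_\beta\mathbf y$. Define the polynomial matrices

$$\mathbf M=(\mathbf I-\mathbf Z\mathbf N)^{-1},\quad \mathbf H=\mathbf N\mathbf M,\quad \mathbf J_\beta=\mathbf C_\beta\mathbf M,\quad \mathbf T_\beta=\mathbf J_\beta\mathbf Z\mathbf B. \tag{1}$$

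The matrix $\mathbf H$ is strictly lower triangular. The matrix $\mathbf T_\beta$ consists of $R$ rows of $\mathbf G_\beta$, and routing along the chosen paths shows that $\det\mathbf T_\beta$ is a nonzero polynomial.

Let $\mathbf g_i$ be row $i$ of $\mathbf B+\mathbf H\mathbf Z\mathbf B$, so that $x_i=\mathbf g_i\mathbf s$. Let $\mathbf b_i$ be column $i$ of $\mathbf J_\beta$, with $\beta$ understood. Then $\mathbf g_i$ involves only $z_1,\dots,z_{i-1}$, and $\mathbf b_i$ involves only $z_{i+1},\dots,z_n$. The formal derivative of $\mathbf M\mathbf Z\mathbf B$ with respect to $z_j$ is column $j$ of $\mathbf M$ times $\mathbf g_j$. Hence

$$\frac{\partial\mathbf T_\beta}{\partial z_j}=\mathbf b_j\mathbf g_j,\qquad \frac{\partial\mathbf g_i}{\partial z_j}=H_{ij}\,\mathbf g_j. \tag{2}$$

By acyclicity, all entries have degree at most one in each indeterminate, so

$$\mathbf T_\beta|_{z_i=a}=\mathbf T_\beta-(z_i-a)\,\mathbf b_i\mathbf g_i. \tag{3}$$

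This is a change of rank at most one. In particular, $\det\mathbf T_\beta$ also has degree at most one in each $z_i$.

### B. Backward Assignment

Over a small field, every value of a coefficient may harm some receiver. The following procedure accepts such losses and gives more weight to receivers that have already suffered one.

*Definition 2.1 (Backward Assignment):* Fix $\lambda\ge2$. Each receiver has a set $\Sigma_\beta$ of *losses*, initially empty, and a weight $\lambda^{\min\{|\Sigma_\beta|,R\}}$. For $i=n,n-1,\dots,1$, step $i$ chooses a value $c_i\in\mathbb F_q$ as follows.

- The *view* of $\beta$ is the substitution $z_k=c_k$ for all $k>i$ with $k\notin\Sigma_\beta$. Let $P_\beta$ be $\det\mathbf T_\beta$ in this view.
- Receiver $\beta$ *forbids* $a\in\mathbb F_q$ if $P_\beta|_{z_i=a}$ is the zero polynomial.
- Choose $c_i$ to minimize the total weight of the receivers that forbid it. Add $i$ to $\Sigma_\beta$ for each of these receivers.

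The resulting code has coefficients $c_1,\dots,c_n$.

A coefficient that would make $P_\beta$ vanish remains an indeterminate in the view of $\beta$. Thus $P_\beta$ is always nonzero, and a receiver forbids at most one value per step. Let $\ell_\beta$ be the final size of $\Sigma_\beta$. In the *final view*, taken after step $1$, the matrix $\mathbf T_\beta$ is nonsingular and $\ell_\beta$ indeterminates remain. Substituting their values one at a time and using (3), we obtain

$$\operatorname{rank}\mathbf G_\beta\ \ge\ R-\ell_\beta. \tag{4}$$

## III. Performance Analysis for Backward Assignment

Throughout the paper, let

$$K=K(R,D)=\lceil 28R^3\ln(eD)\rceil .$$

*Theorem 3.1:* Consider a network with $D$ receivers, each of min-cut at least $R$. Let $q\ge2K$ be a prime power.

(a) Backward assignment with $\lambda=q/K$ gives a linear code of rate $R$ over $\mathbb F_q$ such that

$$\frac1D\sum_{\beta\in\mathcal H}\Big(\frac qK\Big)^{R-\operatorname{rank}\mathbf G_\beta}\le2 .$$

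(b) For each integer $0\le\delta<R$, a change at the source alone gives a linear code of rate $R-\delta$ in which the fraction of receivers in outage is at most $2(K/q)^{\delta+1}$. In particular, a feasible code of rate $R-\delta$ exists whenever

$$q>2K\,D^{1/(\delta+1)}. \tag{5}$$

*Proof:* See Appendix A. ∎

Two cases illustrate the theorem. At full rate, a field of size $O(R^3\log D)$ serves $99\%$ of the receivers. If $\log_2D\le\delta+1\le R$, every field with more than $4K$ elements serves all of them at rate $R-\delta$. In both cases a symbol has $O(\log R+\log\log D)$ bits, compared with $\log_2D$ bits in [4]. The improvement applies when $D$ is large relative to $R$.

Unlike RNC, the construction uses the topology, but it is efficient. Up to sign, $\det\mathbf T_\beta$ is the determinant of

$$\begin{pmatrix}\mathbf I&-\mathbf N&-\mathbf B\\-\mathbf Z&\mathbf I&\mathbf 0\\ \mathbf 0&\mathbf C_\beta&\mathbf 0\end{pmatrix}.$$

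Each indeterminate occurs in only one entry, and the rank of such a matrix is computable in polynomial time [17]. The code in (a) is therefore found in time polynomial in $q$ and the network size. Under (5) with $\delta\ge1$, the random source encoding used to prove (b) is feasible with probability above $1/2$.

The guarantee can also be given to each receiver individually.

*Corollary 1:* Let $K'=K(R,2D)$, $q\ge2K'$ and $0\le\delta<R$. Every $(R,D)$-network has a probability distribution on its linear codes of rate $R-\delta$ over $\mathbb F_q$ under which each receiver is in outage with probability at most $4(K'/q)^{\delta+1}$.

*Proof:* Given a distribution $\pi$ on $\mathcal H$, list each receiver $\lceil D\pi_\beta\rceil$ times. The list has at most $2D$ entries, and the proof of Theorem 3.1 allows repeated receivers. Some code therefore puts at most $4D(K'/q)^{\delta+1}$ entries in outage. The $\pi$-measure of its outage set is at most $4(K'/q)^{\delta+1}$. There are finitely many codes, so the minimax theorem gives the result. □

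The exponent $\delta+1$ plays the role of the reliability gain of [8]. The larger exponent $\binom RQ$ asserted for $1<Q<R$ in [8, Lemma A.3] does not hold. Under uniform RNC, a receiver of min-cut $R$ is in outage with probability at least $q^{-(\delta+1)}$ [11, Theorem 15].

## IV. RATE–FIELD SIZE TRADEOFF OF LINEAR NETWORK CODING

We now ask how much of (5) is necessary. As in [8], we measure the field by its symbol length.

*Definition 4.1 (Worst-Case Symbol Length):* For integers $0\le\delta<R$ and $D\ge2$, let $u^*=u^*(R,D,\delta)$ be the least $u\ge1$ such that every $(R,D)$-network has a feasible linear code of rate $R-\delta$ over $\mathbb F_{2^u}$.

The first result concerns the power of $D$.

*Theorem 4.1:*

(a) If $R\ge\log_2D+\delta+1$, then $u^*>\frac{\log_2D}{\delta+1}-2$.

(b) If $R-\delta\ge2$, then $u^*>\frac{\log_2D}{\delta+2}-3$.

*Proof:* See Appendix B. ∎

These bounds disappear once $\delta$ exceeds $\log_2D$. One might then expect a field of constant size to come close to capacity when $R$ is large. The next result shows that this fails in every characteristic.

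*Theorem 4.2:* For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For every prime power $q$ and all $R,D\ge q^C$, there is an $(R,D)$-network on which every linear code over $\mathbb F_q$ satisfies

$$\frac1{|\mathcal H|}\sum_{\beta\in\mathcal H}\operatorname{rank}\mathbf G_\beta<\epsilon R .$$

*Proof:* See Appendix C. ∎

Combining the three theorems gives the tradeoff.

*Corollary 2:* Fix $\epsilon\in(0,1)$. For all $D\ge2$ and $R-\delta\ge\max\{2,\epsilon R\}$,

$$u^*(R,D,\delta)=\Theta\Big(\frac{\log D}{\delta+1}+\log\min\{R,D\}\Big), \tag{6}$$

with constants that depend only on $\epsilon$. Moreover, whenever $R\ge\log_2D+\delta+1$,

$$\frac{\log_2D}{\delta+1}-2\ <\ u^*\ <\ \frac{\log_2D}{\delta+1}+4\log_2R+7. \tag{7}$$

*Proof:* By (5), $u^*\le\frac{\log_2D}{\delta+1}+\log_2K+2$. Under the hypothesis of (7) we have $K\le28R^4$, so (7) follows from this bound and Theorem 4.1(a).

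In general, $\log_2K=3\log_2R+\log_2\log_2D+O(1)$, and

$$\log_2\log_2D\le\log_2R+\frac{\log_2D}{R}\le\log_2R+\frac{\log_2D}{\delta+1}.$$

This proves the upper bound in (6) when $R\le D$. When $R>D$, use $u^*\le\lceil\log_2D\rceil$ from [4].

For the lower bound, Theorem 4.1(b) gives $4u^*\ge u^*+3>\frac{\log_2D}{2(\delta+1)}$, and Theorem 4.2 gives $Cu^*>\log_2\min\{R,D\}$. □

Lowering the rate thus divides the first term of (6) by $\delta+1$. Once that term falls below the second, a further reduction within the stated range saves at most a constant factor in symbol length.

## V. Concluding Remarks and Future Works

We have determined, up to constant factors, the symbol length that scalar linear multicast needs at every rate that is at least $2$ and at least a fixed fraction of capacity. For fixed $\delta$ and $\log_2D+\delta+1\le R\le D^{o(1)}$, the leading coefficient is determined as well: $u^*=(1+o(1))\frac{\log_2D}{\delta+1}$.

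Three questions remain. The first is the best power of $R$ in (5), which Theorem 4.2 shows to be positive. The second is whether the polynomial floor persists for vector linear or nonlinear codes, which our proof does not cover. The third is whether a comparable outage bound can be reached by a distributed protocol with limited feedback.

## Appendix

### A. Proof of Theorem 3.1

Fix a run of backward assignment. Call step $i$ a *conflict* for a set $\mathcal T\subseteq\mathcal H$ if two members of $\mathcal T$ forbid different values at that step. We first bound the number of conflicts without reference to the size of the network.

*Lemma A.1:* Every $\mathcal T\subseteq\mathcal H$ has at most $R^2\sum_{\beta\in\mathcal T}(R+\ell_\beta)$ conflicts.

*Proof:* We work over $\mathbb L=\mathbb F_q(z_1,\dots,z_n)$. A hat denotes evaluation at the finished code $(c_1,\dots,c_n)$, and $\mathbf H_k$ denotes row $k$ of $\mathbf H$. Let $V_\beta\subseteq\mathbb L^n$ be spanned by the $R$ rows of $\hat{\mathbf J}_\beta$ and the rows $\hat{\mathbf H}_k$ for all losses $k$ of $\beta$. Then $\dim V_\beta\le R+\ell_\beta$.

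1\) *One receiver.* Suppose that $\beta$ forbids $a$ at step $i$. Take $\mathbf T_\beta$, $\mathbf J_\beta$ and $\mathbf H$ in its view at that step. This view does not affect $\mathbf g_1,\dots,\mathbf g_i$. Put

$$\boldsymbol\xi=\mathbf T_\beta^{-1}\mathbf b_i,\qquad \boldsymbol\eta=\mathbf g_i\mathbf T_\beta^{-1},\qquad \boldsymbol\phi=\boldsymbol\eta\mathbf J_\beta-\mathbf H_i .$$

By (3) and the determinant formula for a rank-one change,

$$0=P_\beta|_{z_i=a}=P_\beta\cdot\big(1-(z_i-a)\,\mathbf g_i\mathbf T_\beta^{-1}\mathbf b_i\big).$$

Since $P_\beta\neq0$ and $H_{ii}=0$, it follows that

$$\mathbf g_i\boldsymbol\xi=\phi_i=\mathbf g_i\mathbf T_\beta^{-1}\mathbf b_i=\frac1{z_i-a}. \tag{8}$$

Differentiate (8) with respect to $z_j$, where $j<i$. The column $\mathbf b_i$ does not involve $z_j$, so (2) gives $H_{ij}\,\mathbf g_j\boldsymbol\xi-(\boldsymbol\eta\mathbf b_j)(\mathbf g_j\boldsymbol\xi)=0$. Thus, for each $j<i$, either $\mathbf g_j\boldsymbol\xi=0$ or $\phi_j=0$.

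2\) *Passing to the final view.* Let a prime denote the further substitution that leads to the final view of $\beta$. The entries of $\boldsymbol\eta$ and $\boldsymbol\phi$ are polynomials divided by $P_\beta$, and $P'_\beta\ne0$. Hence $\boldsymbol\eta'$ and $\boldsymbol\phi'$ are defined. We make no further substitution in $\mathbf g_j$ or $\boldsymbol\xi$. Zero entries of $\boldsymbol\phi$ remain zero, so

$$(\mathbf g_j\boldsymbol\xi)\,\phi'_j=0\qquad\text{for all }j<i. \tag{9}$$

Also, $\phi'_i$ equals $1/(c_i-a)$ if $a\ne c_i$, and $1/(z_i-a)$ if $a=c_i$. Different values of $a$ therefore give different values of $\phi'_i$.

From (1), $\mathbf M'-\hat{\mathbf M}=\mathbf M'(\mathbf Z'-\hat{\mathbf Z})\hat{\mathbf H}$. The diagonal matrix $\mathbf Z'-\hat{\mathbf Z}$ is supported on the losses of $\beta$. So the rows of $\mathbf M'-\hat{\mathbf M}$ lie in $V_\beta$, as do the rows of $\mathbf J'_\beta-\hat{\mathbf J}_\beta$ and of $\mathbf H'-\hat{\mathbf H}$. Consequently,

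$$\boldsymbol\phi'+\hat{\mathbf H}_i=\boldsymbol\eta'\hat{\mathbf J}_\beta+\boldsymbol\eta'(\mathbf J'_\beta-\hat{\mathbf J}_\beta)-(\mathbf H'_i-\hat{\mathbf H}_i)\ \in\ V_\beta. \tag{10}$$

3\) *Two receivers.* For each conflict $i$, choose two members of $\mathcal T$ that forbid different values. Let $(\boldsymbol\xi,\boldsymbol\phi')$ and $(\tilde{\boldsymbol\xi},\tilde{\boldsymbol\phi}')$ be their vectors. Using the unsubstituted rows $\mathbf g_j$, define $\boldsymbol\psi^{(i)}\in\mathbb L^n$ by

$$\psi^{(i)}_j=(\mathbf g_j\boldsymbol\xi)\,(\mathbf g_j\tilde{\boldsymbol\xi})\,(\phi'_j-\tilde\phi'_j),\qquad 1\le j\le n .$$

By (9), $\psi^{(i)}_j=0$ for $j<i$. By (8) and $\phi'_i\ne\tilde\phi'_i$, we have $\psi^{(i)}_i\ne0$. The vectors $\boldsymbol\psi^{(i)}$ are therefore linearly independent.

The term $\hat{\mathbf H}_i$ in (10) is common to both receivers, so $\boldsymbol\phi'-\tilde{\boldsymbol\phi}'$ lies in $V=\sum_{\beta\in\mathcal T}V_\beta$. Every $\boldsymbol\psi^{(i)}$ is thus in the span of the vectors $(g_{jr}\,g_{jr'}\,v_j)_{j=1}^n$, where $1\le r,r'\le R$ and $\mathbf v$ runs through a basis of $V$. This span does not depend on $i$ and has dimension at most $R^2\dim V$. □

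We next derive a weighted form of this bound. Given positive weights $w=(w_\beta)$, let $m_i(w)$ be the minimum, over $a\in\mathbb F_q$, of the total weight of the receivers that forbid a value other than $a$ at step $i$. This quantity is nondecreasing in each weight.

*Lemma A.2:* With $W=\sum_\beta w_\beta$,

$$\sum_{i=1}^n m_i(w)\le7R^2\sum_{\beta}(R+\ell_\beta)\,w_\beta\ln\frac{eW}{w_\beta}.$$

*Proof:* Fix $\theta>0$. Form $\mathcal T$ by including each $\beta$ independently with probability $\min\{1,w_\beta/\theta\}$.

Consider a step with $m_i(w)\ge\theta$. Divide the receivers that forbid a value into classes according to that value. If the heaviest class has weight $\mu$, the total weight is at least $\theta+\mu$. Collect whole classes until their weight first reaches $\theta/2$. The collected weight is less than $\theta/2+\mu$, so the remaining classes also weigh at least $\theta/2$.

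Each of these two groups meets $\mathcal T$ with probability at least $1-e^{-1/2}$, independently of the other. Step $i$ is therefore a conflict for $\mathcal T$ with probability at least $(1-e^{-1/2})^2>1/7$. Taking expectations in Lemma A.1 gives

$$\#\{i:m_i(w)\ge\theta\}\le7R^2\sum_\beta(R+\ell_\beta)\min\{1,w_\beta/\theta\}.$$

Since $m_i(w)\le W$, integration over $0<\theta\le W$ proves the lemma. □

We can now prove the two parts of the theorem.

**Part (a):** Define

$$F(\ell)=\begin{cases}\lambda^\ell,&\ell\le R,\\ \lambda^R\big(1+(\lambda-1)(\ell-R)\big),&\ell\ge R,\end{cases}$$

so that $F(\ell+1)-F(\ell)=(\lambda-1)\lambda^{\min\{\ell,R\}}$. Let $w_\beta=\lambda^{\min\{\ell_\beta,R\}}$ be the final weights, and let $\Phi=\sum_\beta F(\ell_\beta)$.

At step $i$, the current weights are at most the final ones. Averaging over the $q-1$ values other than a most heavily forbidden one shows that the receivers forbidding $c_i$ have current weight at most $m_i(w)/(q-1)$. The sum $\sum_\beta F(|\Sigma_\beta|)$ starts at $D$ and grows at step $i$ by $\lambda-1$ times this weight. Since $(\lambda-1)/(q-1)\le1/K$,

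$$\Phi\le D+\frac1K\sum_i m_i(w). \tag{11}$$

Because $\lambda\ge2$, we have $(R+\ell_\beta)w_\beta\le2R\,F(\ell_\beta)$. Moreover, $F(\ell_\beta)\ge w_\beta$, with strict inequality only if $w_\beta=\lambda^R\ge W/D$. The entropy of a distribution on $D$ points is at most $\ln D$, so

$$\sum_\beta F(\ell_\beta)\ln\frac W{w_\beta}\le\sum_\beta w_\beta\ln\frac W{w_\beta}+(\Phi-W)\ln D\le\Phi\ln D .$$

Lemma A.2 now gives $\sum_im_i(w)\le14R^3\,\Phi\ln(eD)\le K\Phi/2$. By (11), $\Phi\le2D$. Finally, (4) gives $\lambda^{R-\operatorname{rank}\mathbf G_\beta}\le w_\beta\le F(\ell_\beta)$, which proves (a).

**Part (b):** Let $Q=R-\delta$. The source sets $\mathbf s=\mathbf A\mathbf s'$, where $\mathbf s'$ is the message and $\mathbf A$ is a uniformly random $R\times Q$ matrix. Suppose that $\mathbf G_\beta$ has rank $r$ in the code of (a). A fixed nonzero message lies in the kernel of $\mathbf G_\beta\mathbf A$ with probability $q^{-r}$.

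If $r\ge Q$, a union bound over the one-dimensional subspaces of $\mathbb F_q^Q$ bounds the outage probability by

$$\frac{q^{Q-r}}{q-1}\le\lambda^{Q-r-1}=\lambda^{R-r}\,\lambda^{-(\delta+1)},$$

where we used $\lambda\le q-1$. If $r<Q$, the right side is at least $1$ and is again a valid bound. By (a), the expected fraction of receivers in outage is at most $2\lambda^{-(\delta+1)}$, and some $\mathbf A$ does at least this well. Under (5), the expected number in outage is less than $2^{-\delta}\le1$. ∎

### B. Proof of Theorem 4.1

In each part, we take any $u\ge1$ not exceeding the stated bound and construct a network with no feasible code over $\mathbb F_q$, $q=2^u$.

**Part (a):** Let $k=u+2$. We first build a component of capacity $k+1$. The source sends one edge to each of the nodes $a_0,\dots,a_k$, carrying symbols $s_0,\dots,s_k$. For $1\le j\le k$, there is an edge $e_j$ whose tail is fed by $a_0$ and $a_j$. There is also an edge $f$ whose tail is fed by $a_1,\dots,a_k$.

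For each nonempty $A\subseteq\{1,\dots,k\}$, a receiver *of type $A$* gets one edge from the head of $f$, one from the head of $e_j$ for each $j\in A$, and one from $a_j$ for each $j\in\{1,\dots,k\}\setminus A$. It has $k+1$ edge-disjoint paths. Indeed, choose $j^*\in A$ and route $s_0$ through $e_{j^*}$ and $s_{j^*}$ through $f$. Route each other $s_j$ through $e_j$ or directly.

In a linear code, $e_j$ carries $\mu_js_j+\nu_js_0$ and $f$ carries $\sum_j\gamma_js_j$. We claim that some type obtains rank at most $k$. If $\mu_j=\mu_{j'}=0$ for some $j\ne j'$, take $A=\{j,j'\}$. Otherwise $\mu_j\ne0$ for at least $u+1$ indices. The corresponding elements $\gamma_j\nu_j/\mu_j$ are linearly dependent over $\mathbb F_2$, so they sum to zero over some nonempty set $A$. All symbols received by type $A$ then vanish at the nonzero vector given by $s_0=1$, $s_j=\nu_j/\mu_j$ for $j\in A$, and $s_j=0$ otherwise. This proves the claim.

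Now take $\delta+1$ copies of the component, with one receiver for every choice of a type in each copy. There are fewer than $2^{k(\delta+1)}\le D$ receivers, and

$$(\delta+1)(k+1)\le\log_2D+\delta+1\le R .$$

Add $R-(\delta+1)(k+1)$ direct edges from the source to each receiver. This is an $(R,D)$-network. In every linear code, some receiver loses a dimension in each copy and has rank at most $R-\delta-1$.

**Part (b):** We adapt the combination networks of [5][6]. Let $h=\delta+2\le R$. The source sends one edge to each of $h(q+1)$ relays and $R-h$ edges to a hub. For every set of $h$ relays, one receiver gets an edge from each of them and $R-h$ edges from the hub. The number of receivers is

$$\binom{h(q+1)}h\le\big(e(q+1)\big)^h\le(8q)^h\le D .$$

At rate $R-\delta$, the messages that vanish on all edges into the hub contain a two-dimensional subspace. The symbol of each relay vanishes on at least one of its $q+1$ one-dimensional subspaces. Some $h$ relays therefore vanish on the same one, and their receiver is in outage. ∎

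### C. Proof of Theorem 4.2

Fix $h=\lceil5/\epsilon\rceil$. We first construct a *block* in which many connections of capacity $h$ share relays, so that most of them retain rank at most one. The use of directions in convex position to force unique paths is familiar from [18].

*Lemma A.3:* There is a constant $C_1=C_1(h)$ with the following property. For every prime power $q$, there are a power of two $N$ with $2\le N\le q^{C_1}$ and an acyclic block with $N$ inlets and $N$ outlets, each consisting of $h$ edges, such that:

(i) for each $\tau$, there are $h$ edge-disjoint paths from inlet $\tau$ to outlet $\tau$;

(ii) under every linear code over $\mathbb F_q$, the transfer matrix from inlet $\tau$ to outlet $\tau$ has rank greater than one for fewer than $N/h$ indices $\tau$.

*Proof:* Put $t=hq^h$ and $p=1/\binom th$. Let $L$ and $m$ be the least powers of two with

$$L\ge\frac{2h}p,\qquad m\ge\frac{2h^2t\ln q}p .$$

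Let $\Gamma=\mathbb Z_{Lm}\times\mathbb Z_{Lm^2}$, and let $v_i=(i,i^2)\in\Gamma$ for $0\le i<m$.

For each $0\le k<L$ and $x\in\Gamma$, create a *cell* $(k,x)$. A cell has an entry node joined by $h$ parallel edges to a hub, and the hub sends one edge to each of $t$ relays. The *track* $\tau=(x,i)$ is the sequence of cells $(k,x+kv_i)$, $0\le k<L$. The number of tracks is $N=m|\Gamma|=L^2m^4$, which is at most $q^{C_1}$ for a suitable $C_1(h)$. The number of cells is $LN/m$.

For each track and each cell on it, independently choose a uniformly random set of $h$ relays of that cell. Join each chosen relay to the entry node of the next cell on the track. At the last cell, these $h$ edges form the outlet of the track. Its inlet consists of $h$ edges into the entry node of the first cell. Property (i) is immediate.

Consider any path from the inlet to the outlet of the track $(x,i)$. It moves between cells by $L-1$ steps $v_{i_1},\dots,v_{i_{L-1}}$, whose sum is $(L-1)v_i$ in $\Gamma$. The coordinates of both sums are smaller than the moduli, so equality holds over the integers. Hence $\sum_k(i_k-i)^2=0$. The path therefore follows the track and uses its chosen relays.

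Each relay receives a linear form in the $h$ symbols entering its hub. By the preceding paragraph, the transfer matrix of a track is a product that includes, for every cell on it, the matrix of the $h$ chosen forms. Its rank is at most one if these forms coincide in some cell.

Fix the forms in all cells, which can be done in $q^{htLN/m}$ ways, and fix a set of at least $N/h$ tracks. Since there are $q^h$ forms and $t=hq^h$, each cell has $h$ relays with the same form. Each random choice selects these relays with probability $p$. The probability that none of the fixed tracks ever does so is at most $e^{-pLN/h}$. By a union bound, (ii) fails with probability at most

$$2^N\,q^{htLN/m}\,e^{-pLN/h}\le2^Ne^{-pLN/(2h)}\le(2/e)^N<1 .$$

Some choice of relays therefore satisfies (ii). □

An outlet may also carry information from other inlets. We make this information useless by giving it to the receiver directly, and we need to do so with few additional edges. Dense graphs with large induced matchings serve this purpose, as they do in coded caching [19]. A matching is *induced* if the graph has no other edges among its endpoints. The following lemma is a bipartite form of a construction of Alon, Moitra and Sudakov [20, Section 2.2]. We include its short proof.

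*Lemma A.4:* There is a constant $C_2=C_2(h)$ such that, for every power of two $N\ge2$, some bipartite graph with $\nu\le N^{C_2}$ vertices on each side has at least $(1-1/h)\nu^2$ edges, partitioned into induced matchings of size $N$.

*Proof:* Let $d$ be the least multiple of $10$ with $d\ge\max\{3\log_2N,20h\}$. Both sides are copies of $\{1,\dots,20\}^d$, so $\nu=20^d\le N^{C_2}$ for a suitable $C_2(h)$. Join $a$ to $b$ if they agree in fewer than $d/10$ coordinates. For a random pair, the number of agreements has mean $d/20$ and variance at most $d/20$. By Chebyshev's inequality, the fraction of non-edges is at most $20/d\le1/h$.

By the Gilbert–Varshamov bound, some binary linear code of length $9d/10$ and minimum distance at least $d/10$ has dimension at least $(1-H_2(1/9))\,9d/10>d/3$, where $H_2$ is the binary entropy function. Let $\mathcal C$ be a linear subcode with $N$ words.

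Given an edge $(a,b)$ and $c\in\mathcal C$, consider the first $9d/10$ coordinates in which $a$ and $b$ differ. Exchange their entries in those marked by a $1$ in $c$. The result is an edge $(a^c,b^c)$ with the same set of disagreements. This defines an action of $\mathcal C$ whose orbits partition the edges.

For $c\ne c'$, we have $a^c\ne a^{c'}$ and $b^c\ne b^{c'}$. Moreover, $a^c$ and $b^{c'}$ agree wherever $c$ and $c'$ differ, so they are not adjacent. Each orbit is thus an induced matching of size $N$. □

To complete the proof, take the block of Lemma A.3 and the graph of Lemma A.4 with the same $N$. Build a network as follows.

- The source sends $h$ edges to each left vertex. The right vertices are the receivers.
- For each non-edge $(a,\beta)$, there are $h$ direct edges from $a$ to $\beta$.
- Each induced matching has its own copy of the block. If $(a,\beta)$ is edge number $\tau$ of the matching, then inlet $\tau$ starts at $a$ and outlet $\tau$ ends at $\beta$.

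The graph edges at a receiver belong to different matchings, so its tracks lie in different blocks. By (i), every receiver has $h\nu$ edge-disjoint paths from the source.

Fix a linear code and a receiver $\beta$. Regard the $h\nu$ symbols leaving the source as independent variables, which can only increase the rank at $\beta$. Set to zero the symbols sent to the non-neighbors of $\beta$. This lowers the rank by at most $h$ per non-neighbor, and the direct edges into $\beta$ now carry zero.

For a neighbor $a$, all other left vertices of the matching containing $(a,\beta)$ are non-neighbors of $\beta$, because the matching is induced. The corresponding outlet now depends only on its own inlet. Writing $r_{a\beta}$ for the rank of that transfer matrix, we obtain

$$\operatorname{rank}\mathbf G_\beta\le h\cdot\#\{a:a\not\sim\beta\}+\sum_{a\sim\beta}r_{a\beta}.$$

Sum this inequality over $\beta$. The non-edges contribute at most $h\cdot\nu^2/h$. The edges with $r_{a\beta}\le1$ contribute at most $\nu^2$. By (ii), the remaining edges contribute at most $h\cdot\nu^2/h$. The average rank is therefore at most $3\nu$, while the capacity is $h\nu$.

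Finally, choose $C=C(h)$ so that $h^2\nu\le q^C$ for every $q\ge2$. Given $R,D\ge q^C$, take $\lfloor R/(h\nu)\rfloor$ copies of this network with the same source and the same $\nu\le D$ receivers. Complete the capacity to $R$ with fewer than $h\nu\le R/h$ direct edges from the source to each receiver. The average rank is at most $3R/h+R/h<\epsilon R$. ∎
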